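# SHARP BOUNDS FOR THE NUMBER OF STABLE STATIONARY SOLUTIONS OF EXTENDED TRUST REGION SUBPROBLEMS IN TERMS OF NEGATIVE EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We count the stationary solutions of the extended trust region subproblem (ETRS) with $m$ linear inequalities, at parameters where the stationary solution map is lower semicontinuous. Nghi and Tam stated the bound $2^m$ for this number. That bound is false, and we find sharp dimension-free bounds to replace it. If the Hessian has $r$ distinct negative eigenvalues relative to the ellipsoid, there are at most $r(m+2)2^m+1$ stationary solutions. If it has $k$ negative eigenvalues counted with multiplicity, there are at most $k2^{m+1}+1$. For all $m\ge0$ and $r,k\ge1$, both bounds are attained in sufficiently high dimension, on the unit ball with $m$ sign constraints. For prescribed multiplicities, we determine the maximum over all dimensions within a factor of two, and exactly when each multiplicity equals $1$ or exceeds $m$.

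**Key words:** *extended trust region subproblem, stationary solution, lower semicontinuity, negative eigenvalue, secular function*

**Mathematics Subject Classification:** *90C20, 90C26, 90C31*

## 1 Introduction

We study the *extended trust region subproblem*

$$\begin{array}{l}\min\ \frac12x^TQx+c^Tx\\ \text{s.t. } x\in\mathbb R^n:\ x^TDx\le\alpha,\ Ax+b\le0,\end{array}\qquad (ET(\omega))$$

with parameter $\omega=(Q,c,D,\alpha,A,b)$. Here $Q$ is symmetric, $D$ is symmetric positive definite, $\alpha>0$, and $A$ has $m$ rows. The set of stationary solutions is denoted by $S(\omega)$.

The case $m=0$, $D=I$ is the *trust region subproblem (TRS)*. Counting its stationary points through the secular function goes back to Forsythe and Golub [4]. Martínez [10] proved that TRS has at most one local nonglobal solution. Lucidi, Palagi and Roma [8] proved that it has at most $\min\{2r+2,2n+1\}$ distinct Lagrange multipliers, where $r$ is the number of distinct negative eigenvalues of $Q$. Lower semicontinuity of $S$ for TRS was studied by Lee, Tam and Yen [7], and continuous selections by Wang and Hu [15].

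When further constraints are present, the closest results known to us are the following.

(i) Hsia and Sheu [5] and Bienstock and Michalka [2] solve ETRS in polynomial time for fixed $m$, by reducing it to trust region subproblems on the faces of the polyhedron.

(ii) Cui and Pang [3] prove that related classes of piecewise quadratic programs have finitely many stationary values.

(iii) Nghi and Tam [11, Theorem 5.4 and Corollary 5.5] state that $|S(\omega)|\le2^m$ if $A$ has full rank and $S$ is lower semicontinuous at $\omega$ with respect to $(c,b)$.

The bound in (iii) fails already for $n=m=1$ (Example 3.3). Our aim is to determine what is true under the same semicontinuity assumption. Let $r\ge1$ be the number of distinct negative eigenvalues of $D^{-1}Q$, and let $k$ be their number counted with multiplicity. Without any rank assumption, we prove

$$|S(\omega)|\le r(m+2)2^m+1\qquad\text{and}\qquad |S(\omega)|\le k2^{m+1}+1.\tag{1.1}$$

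The main result is that **each bound in (1.1) is attained for every $m$ and every value of $r$ or $k$**, when the dimension is unrestricted. Thus multiplicities, which play no role in the bound of [8], matter for ETRS. One simple negative eigenvalue allows $2^{m+1}+1$ stationary solutions, while one of multiplicity $m+1$ allows $(m+2)2^m+1$.

The upper bounds combine the reduction to faces with the Morse relation. To attain them, every face must carry as many points of odd index as its secular function permits. All these points must also be feasible and have nonnegative multipliers. We achieve this by creating double zeros of the secular functions at separated scales and then splitting them, one constraint at a time. Separation of scales is a familiar device, used for instance in Viro's patchworking [14] and in Mairal and Yu's long Lasso paths [9]. Our examples have dimension exponential in $m$.

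Section 2 collects facts about generic problems. Section 3 proves the upper bounds. Section 4 develops the construction, and Section 5 uses it to prove sharpness.

## 2 Preliminaries

Write $[m]=\{1,\dots,m\}$. For $J\subset[m]$, let $A_J$ consist of the rows of $A$ indexed by $J$. A feasible point $x$ is *critical* if there is $(\lambda,\mu)\in\mathbb R\times\mathbb R^m$ with

$$(Q+\lambda D)x+A^T\mu+c=0,\qquad \lambda(x^TDx-\alpha)=0,\qquad \mu_i(A_ix+b_i)=0\quad(i\in[m]).\tag{2.1}$$

It is a *stationary solution* if one can take $\lambda\ge0$ and $\mu\ge0$.

A multifunction $F$ is *lower semicontinuous* at $\bar p$ if $F(\bar p)\ne\emptyset$ and every open set meeting $F(\bar p)$ meets $F(p)$ for all $p$ near $\bar p$. We call $\bar\omega=(\bar Q,\bar c,\bar D,\bar\alpha,\bar A,\bar b)$ *stable* if $S(\bar Q,\cdot,\bar D,\bar\alpha,\bar A,\cdot)$ is lower semicontinuous at $(\bar c,\bar b)$.

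We say that $\omega$ has *type* $\mathbf k=(k_1,\dots,k_r)$ if $D^{-1}Q$ has exactly $r$ distinct negative eigenvalues and, taken in increasing order, they have multiplicities $k_1,\dots,k_r$. Define

$$N(m,\mathbf k)=\sup\{|S(\omega)|:\ \omega\text{ is stable, of type }\mathbf k,\text{ with }m\text{ linear inequalities}\},$$

where $n$ is arbitrary. The substitution $x\mapsto D^{1/2}x$ preserves all these notions, so from now on $D=I$.

As usual, LICQ means linear independence of the gradients of the active constraints. A critical point is *nondegenerate* if the following three conditions hold:

- LICQ holds at the point;
- the multipliers of the active constraints are nonzero;
- the quadratic form $Q+\lambda I$ is nonsingular on the subspace orthogonal to the active gradients.

Its *index* is the number of negative eigenvalues of this restricted form. We call $\omega$ *regular* if the feasible set is nonempty, LICQ holds at every feasible point, and every critical point is nondegenerate.

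We use the following Morse relation from [6, Chapters 3 and 5]. *Consider a smooth program with compact feasible set $\mathcal F$, on which LICQ holds everywhere and all critical points are nondegenerate. Then there are finitely many stationary solutions, and the sum of $(-1)^{\mathrm{index}}$ over them is the Euler characteristic of $\mathcal F$.* Our feasible sets are convex, so every regular $\omega$ satisfies

$$|S(\omega)|=1+2\,\big|\{x\in S(\omega):x\text{ has odd index}\}\big|.\tag{2.2}$$

A related parity argument is used for Pareto eigenvalues in [1].

The next lemma is standard (compare [13]).

**Lemma 2.1.** *The following statements are valid.*

(i) *For fixed $A$ and $\alpha$ and almost every $b$, LICQ holds at every feasible point.*

(ii) *If the feasible set is nonempty and LICQ holds on it, then $\omega$ is regular for almost every $c$.*

(iii) *At a regular parameter, $S$ is lower semicontinuous with respect to all the data. In particular, regular parameters are stable.*

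*Proof.* (i) Let $E_J=\{x:A_Jx+b_J=0\}$ for $J\ne\emptyset$. If the rows of $A_J$ are dependent, then $E_J$ is empty for almost every $b$. Otherwise, the squared distance from $0$ to $E_J$ is $b_J^T(A_JA_J^T)^{-1}b_J$. For almost every $b$ this differs from $\alpha$. In that case no point of $E_J$ on the sphere lies in the row space of $A_J$.

(ii) Fix a set of constraints. Consider the triples $(x,\lambda,\mu)$ such that $x$ is feasible, exactly these constraints are active, and the other multipliers vanish. They form an $n$-dimensional manifold. On it, the map

$$(x,\lambda,\mu)\mapsto-(Q+\lambda I)x-A^T\mu$$

has singular derivative exactly when the restricted form is singular. By Sard's theorem, almost every $c$ is a regular value of this map. Almost every $c$ also avoids the images of the hypersurfaces on which an active multiplier vanishes.

(iii) Apply the implicit function theorem to (2.1) at each stationary solution. The strict inequalities on inactive constraints and active multipliers persist. □

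## 3 An Upper Bound for the Number of Stationary Solutions

By (2.2), it suffices to count solutions of odd index. We first do this for TRS.

**Lemma 3.1.** *Let the symmetric matrix $H$ have $\nu$ distinct negative eigenvalues, let $g$ be orthogonal to no eigenspace of $H$, and let $\beta>0$. Then the problem*

$$\min\{\tfrac12y^THy+g^Ty:\ \|y\|^2\le\beta\}$$

*has at most $\nu$ nondegenerate stationary solutions of odd index.*

*Proof.* If $y$ is stationary with multiplier $\lambda$, then $g$ lies in the range of $H+\lambda I$. By the assumption on $g$, this matrix is invertible, so $\lambda$ determines $y$. The secular function $\psi(\lambda)=\|(H+\lambda I)^{-1}g\|^2$ satisfies $\psi''>0$ away from its poles. Removing the poles from $[0,\infty)$ leaves $\nu+1$ intervals.

Fix one such interval $\Lambda$. On it, $H+\lambda I$ has a constant number $p$ of negative eigenvalues. The set $\Lambda_0=\{\lambda\in\Lambda:\psi(\lambda)\le\beta\}$ is convex.

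Consider a nondegenerate stationary solution $y$ on the sphere, with multiplier $\lambda\in\Lambda$. The vector $z=(H+\lambda I)^{-1}y$ is orthogonal to $y^\perp$ with respect to the form $H+\lambda I$, and

$$z^T(H+\lambda I)z=y^Tz=-\tfrac12\psi'(\lambda).$$

Nondegeneracy gives $z\notin y^\perp$. Hence the index is $p$ if $\psi'(\lambda)<0$ and $p-1$ if $\psi'(\lambda)>0$. A solution inside the ball has $\lambda=0$, and its index is $p$ if $0\in\Lambda$.

Thus a solution of index $p$ corresponds to the left endpoint of $\Lambda_0$, and a solution of index $p-1$ to the right endpoint. Each interval therefore contributes at most one solution of odd index. The unbounded interval has $p=0$ and contributes none. □

**Theorem 3.2.** *If $\bar\omega$ is stable and has type $(k_1,\dots,k_r)$, then*

$$|S(\bar\omega)|\le1+2\sum_{l=1}^r\sum_{j=0}^m\binom mj\min\{k_l,j+1\}.\tag{3.1}$$

*In particular, both inequalities in (1.1) hold. If $m\le n$, then also*

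$$|S(\bar\omega)|\le(2n-m)2^m+1.\tag{3.2}$$

*Proof.* Take finitely many points of $S(\bar\omega)$ and disjoint neighborhoods of them. By stability and Lemma 2.1, a small change of $(c,b)$ gives a regular $\omega$ for which $S(\omega)$ meets each neighborhood. In choosing $c$ we may also avoid any given null set. It suffices to prove the bounds for such an $\omega$.

Fix a set $J$ of size $j$ that is the set of active linear constraints at some stationary solution. Let $x_J$ be the point of least norm in $\{x:A_Jx+b_J=0\}$. By LICQ, $A_J$ has rank $j$ and $\|x_J\|^2<\alpha$. Write $x=x_J+Zy$, where the columns of $Z$ form an orthonormal basis of $\ker A_J$.

Each stationary solution with active set $J$ gives a nondegenerate stationary solution, of the same index, of the TRS with

$$H=Z^TQZ,\qquad g=Z^T(c+Qx_J),\qquad\beta=\alpha-\|x_J\|^2.$$

For almost every $c$, Lemma 3.1 applies. Hence at most $\nu_J$ of these solutions have odd index, where $\nu_J$ is the number of distinct negative eigenvalues of $H$. If $j=n$, the index is zero and we put $\nu_J=0$.

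The matrix $H$ has at most $\sum_lk_l$ negative eigenvalues counted with multiplicity. The $l$-th negative eigenspace of $Q$ meets $\ker A_J$ in dimension at least $k_l-j$, and this intersection gives eigenvectors of $H$ for a single eigenvalue. Consequently,

$$\nu_J\le\sum_l\big(k_l-\max\{k_l-j-1,0\}\big)=\sum_l\min\{k_l,j+1\}.$$

Summing over $J$ and using (2.2) proves (3.1). Replacing the minimum by $j+1$ or by $k_l$ gives (1.1), since $\sum_j\binom mj(j+1)=(m+2)2^{m-1}$. The estimate $\nu_J\le n-j$ gives (3.2). □

**Example 3.3.** Let $n\ge\max\{m,1\}$ and $x=(y,z)\in\mathbb R^m\times\mathbb R^{n-m}$. Consider

$$\min\Big\{-\frac{n+1}2\|y\|^2-\frac12\sum_{j=1}^{n-m}jz_j^2:\ \|x\|^2\le m+1,\ \ y_i\le1\ (i\in[m])\Big\}.$$

Here $A$ has full rank and LICQ holds everywhere. For each $y\in\{0,1\}^m$, the choices

$$(z,\lambda)=(0,0),\qquad (z,\lambda)=\big(\pm\sqrt{m+1-\|y\|^2}\,\mathbf e_j,\ j\big)\quad(1\le j\le n-m)$$

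give nondegenerate stationary solutions, with $\mu=(n+1-\lambda)y$. Here $\mathbf e_j$ is the $j$-th unit vector.

These solutions persist under a small change of $c$ that makes the parameter regular. We obtain a stable parameter with at least $(2n-2m+1)2^m$ stationary solutions, and their total number is odd. So the bound $2^m$ fails for all such $n$ and $m$. Moreover, (3.2) is asymptotically sharp as $m/n\to0$.

**Remark 3.4.** The gap in the proof of [11, Theorem 5.4] occurs in Case 3. There a stationary solution is taken to be determined by the support of $\mu$, but it also depends on $\lambda$.

## 4 Secular Functions with Prescribed Double Zeros

Fix $m\ge0$ and $r\ge1$. We describe problems by rational functions of the multiplier $\lambda$. A *system* consists of a finite set $\Pi\subset\mathbb R\setminus\{0\}$ of *poles* and functions

$$e(\lambda)=-\alpha+\sum_{\pi\in\Pi}\frac{W_\pi}{(\lambda-\pi)^2},\qquad q_i(\lambda)=\sum_{\pi\in\Pi}\frac{\rho_{i\pi}}{\lambda-\pi},\qquad M_i(\lambda)=\sum_{\pi\in\Pi}\frac{\sigma_{i\pi}}{\lambda-\pi}\qquad(i\in[m]),$$

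whose coefficients satisfy

$$\alpha>0,\qquad\sigma_{i\pi}\ge0,\qquad\rho_{i\pi}=0\ \text{ if }\sigma_{i\pi}=0,\qquad W_\pi>\sum_{i:\,\sigma_{i\pi}>0}\frac{\rho_{i\pi}^2}{\sigma_{i\pi}}.\tag{4.1}$$

The *rank* of a pole $\pi$ is $1+|\{i:\sigma_{i\pi}>0\}|$. For $J\subset[m]$, put

$$e_J=e+\sum_{i\in J}\Big(\frac{q_i^2}{M_i}\Big)'.\tag{4.2}$$

The *realization* of a system is the following ETRS. For each pole $\pi$ it has a variable $x_{0\pi}$, and a variable $x_{i\pi}$ for every $i$ with $\sigma_{i\pi}>0$. The matrix $Q$ is diagonal, with entry $-\pi$ on these variables. The other data are $D=I$, $b=0$, the given $\alpha$, and

$$A_ix=\sum_\pi\sqrt{\sigma_{i\pi}}\,x_{i\pi},\qquad c_{i\pi}=\frac{\rho_{i\pi}}{\sqrt{\sigma_{i\pi}}}\quad(i\ge1),\qquad c_{0\pi}=\Big(W_\pi-\sum_{i\ge1}c_{i\pi}^2\Big)^{1/2}.$$

Thus the positive poles correspond to the negative eigenvalues of $Q$, and their ranks are the multiplicities.

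**Lemma 4.1.** *Suppose that $\lambda\notin\Pi$, that $M_i(\lambda)\ne0$ for $i\in J$, and that $e_J(\lambda)=0$.*

(i) *We have $e_J''(\lambda)>0$.*

(ii) *Suppose also that $\lambda>0$ and*

$$q_i(\lambda)M_i(\lambda)<0\quad(i\in J),\qquad q_i(\lambda)>0\quad(i\notin J).\tag{4.3}$$

*Then the realization has a stationary solution with multipliers $(\lambda,\mu)$, where $\mu$ has support $J$.*

*Proof.* Put $\mu_i=-q_i/M_i$ for $i\in J$ and $\mu_i=0$ otherwise. Let $x=-(Q+\lambda I)^{-1}(c+A^T\mu)$. The rows of $A$ have disjoint supports, so

$$-A_ix=q_i+M_i\mu_i,\qquad\|x\|^2-\alpha=e-\sum_i\big(2q_i'\mu_i+M_i'\mu_i^2\big)=e_J.$$

This proves (ii).

These identities hold on a neighborhood of $\lambda$, and $x\in\ker A_J$ there. With $Z$ and $H$ as in Section 3, we have $x=Zy$ and $(H+\lambda I)y=-Z^Tc$.

The matrix $H+\lambda I$ is invertible. Indeed, suppose that $A_Jz=0$ and $(Q+\lambda I)z=A_J^T\xi$. Then $M_i\xi_i=A_iz=0$ for $i\in J$, whence $\xi=0$ and $z=0$. Since $\|y\|^2=\alpha>0$ at the given point, we get $e_J''=6\|(H+\lambda I)^{-1}y\|^2>0$. □

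Below, "vanishes to order $p$" means that all derivatives of order less than $p$ vanish. Two functions *agree to order $p$* if their difference vanishes to order $p$.

A *node* is a triple $(\lambda_0,J,U)$, where $\lambda_0>0$ is not a pole and $J,U\subset[m]$ are disjoint, such that:

- $M_i(\lambda_0)\ne0$ for all $i$, and $e_J(\lambda_0)=e_J'(\lambda_0)=0$;
- $q_i(\lambda_0)M_i(\lambda_0)<0$ for $i\in J$, and $q_i(\lambda_0)>0$ for $i\notin J\cup U$;
- $q_i$ vanishes to order $2^{|U|}$ at $\lambda_0$ for $i\in U$.

The constraints in $U$ are still undecided. The *weight* of the node is $2^{|U|}$, and each unit of weight will eventually give two stationary solutions. We maintain a list of nodes with distinct positions $\lambda_0$.

Set

$$d=2^{m+2},\qquad K=r(m+2)2^m,\qquad L=(K+1)(d+1).$$

Our lists will have at most $K$ nodes. A node is preserved when $e,q_i,M_i$ are replaced by functions that agree with them to order $d$ at its position.

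Every system below has $L$ designated negative poles, called *reserve poles*, at which all $\sigma_{i\pi}$ are positive. Let $P$ be the product of the factors $\lambda-\pi$ over the reserve poles, and let

$$\mathcal R=\{h/P:\ h\text{ is a polynomial with }\deg h<L\}.$$

A *correction* is an element of $\mathcal R$ added to some $q_i$ or $M_i$, or the derivative of such an element added to $e$. It changes only the coefficients at reserve poles. Hence sufficiently small corrections preserve (4.1) and all ranks.

By Hermite interpolation, we can prescribe the derivatives of order less than $d$ of a correction at $0$ and at all listed nodes. For fixed positions we choose the correction linearly in these data. Data tending to zero then give corrections tending to zero.

**Lemma 4.2.** *Let $\lambda_0$ be $0$ or the position of a listed node. Suppose that $q_i$ vanishes to order $2p$ at $\lambda_0$, where $2p\le d$. For each $\lambda_1\ne\lambda_0$ close to $\lambda_0$, there is $g\in\mathcal R$, vanishing to order $d$ at the other listed nodes, such that $q_i+g$ vanishes to order $p$ at both $\lambda_0$ and $\lambda_1$. Moreover, $g\to0$ as $\lambda_1\to\lambda_0$.*

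*Proof.* Let $V$ be the product of $(\lambda-\lambda')^d$ over the positions $\lambda'\ne\lambda_0$ of listed nodes. Let $h$ be the polynomial of degree less than $2p$ that agrees with $-q_iP/V$ to order $p$ at $\lambda_0$ and at $\lambda_1$. Take $g=Vh/P$. As $\lambda_1\to\lambda_0$, the polynomial $h$ tends to the Taylor polynomial of degree $2p-1$ of $-q_iP/V$ at $\lambda_0$, which is zero. □

New nodes will be created near the origin. We call a system *prepared* if

$$e(0)=e'(0)=0,\qquad q_i(0)=q_i'(0)=0,\qquad M_i(0)\ne0\qquad(i\in[m]).$$

**Lemma 4.3.** *A prepared system can be changed into a prepared system in which every $q_i$ vanishes to order $d$ at $0$. The listed nodes, the positive poles with their ranks, and the signs of the $M_i(0)$ remain unchanged.*

*Proof.* For small $\varepsilon>0$, let

$$\chi_\varepsilon(\lambda)=\prod_{j=1}^d\frac{\lambda}{\lambda+j\varepsilon}.$$

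Choose $g_i\in\mathcal R$ that vanishes to order $2$ at $0$ and agrees with $q_i/\chi_\varepsilon-q_i$ to order $d$ at the listed nodes. Since $\chi_\varepsilon\to1$ locally uniformly on $\mathbb C\setminus\{0\}$, we can arrange that $g_i\to0$. Replace $q_i$ by $\chi_\varepsilon(q_i+g_i)$.

The new function agrees with $q_i$ to order $d$ at the nodes, vanishes to order $d$ at $0$, and tends to zero at infinity. Its residues at the old poles tend to the old residues, and they remain zero where $\sigma_{i\pi}=0$. Its residues at the new poles $-j\varepsilon$ are $O(\varepsilon^3)$, because there $\chi_\varepsilon$ has residue $O(\varepsilon)$ and $q_i+g_i=O(\varepsilon^2)$.

Now add $\varepsilon^2\sum_j(\lambda+j\varepsilon)^{-1}$ to each $M_i$, and add $\varepsilon^{7/2}\sum_j(\lambda+j\varepsilon)^{-2}$ to $e$. At a new pole, $\sum_i\rho_{i\pi}^2/\sigma_{i\pi}=O(\varepsilon^4)$ and $W_\pi=\varepsilon^{7/2}$. So (4.1) holds for small $\varepsilon$.

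Both added terms tend to zero, with all derivatives, at the nodes. At $0$, the first is $O(\varepsilon)$, while the second has value $O(\varepsilon^{3/2})$ and derivative $O(\varepsilon^{1/2})$. Corrections tending to zero therefore restore the derivatives of order less than $d$ at the nodes, together with $e(0)=e'(0)=0$. □

Part (i) of the next lemma creates a node without adding a negative eigenvalue. It is responsible for the factor $m+2$ in our examples.

**Lemma 4.4.** *Consider a prepared system.*

(i) *If $M_i(0)<0$, we can add a node $(\lambda_1,\{i\},[m]\setminus\{i\})$ and make $M_i(0)$ positive, without adding a positive pole.*

(ii) *If all $M_j(0)>0$ and $B\subset[m]$, we can add a node $(\lambda_1,\emptyset,[m])$ and make $M_j(0)$ negative for $j\in B$. Exactly one positive pole is added. It has rank $|B|+1$ and is smaller than the other positive poles.*

*In both cases the system remains prepared. The old nodes, the old positive poles with their ranks, and the signs of the other $M_j(0)$ are preserved.*

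*Proof.* By Lemma 4.3, we may assume that all $q_j$ vanish to order $d$ at $0$. We use two operations. Each involves a rational function $h(t)$ that vanishes at infinity and has poles only in $\{-1,1\}$. All limits are taken as $\varepsilon\downarrow0$.

To *insert $h$ into $M_j$*, add $h(\lambda/\varepsilon)$, together with a correction that cancels its derivatives of order less than $d$ at the old nodes. The correction tends to zero. The new function satisfies

$$\widetilde M_j(\varepsilon t)\to M_j(0)+h(t)\quad\text{at }t=0\text{ and in }C^1[2,3].\tag{4.4}$$

Next let $F$ be $e$ or $q_i$, and let $1<\gamma<2$. To *insert $h$ into $F$ with exponent $\gamma$*, add $\varepsilon^\gamma h(\lambda/\varepsilon)$, together with a correction that cancels its derivatives of order less than $d$ at the old nodes and of order less than $2$ at $0$. The correction tends to zero because $\gamma>1$.

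The new function has the form $\widetilde F=G+\varepsilon^\gamma h(\lambda/\varepsilon)$, where $G$ is analytic and uniformly bounded in a fixed disc about $0$. Since $\widetilde F(0)=\widetilde F'(0)=0$ and $\gamma<2$, Taylor's formula for $G$ gives

$$\varepsilon^{-\gamma}\widetilde F(\varepsilon t)\to h(t)-h(0)-h'(0)t\quad\text{in }C^1[2,3].\tag{4.5}$$

Define

$$u(t)=\frac1{(t+1)^2}-1+2t=\frac{t^2(2t+3)}{(t+1)^2},\qquad v(t)=\Big(\frac{t^4}{1-t^2}\Big)'=\frac{2t}{(t^2-1)^2}-2t.$$

The number $W>1$ below will be chosen later and will remain bounded as $\varepsilon\downarrow0$.

*Case* (i). Put $J=\{i\}$ and $\kappa=-M_i(0)>0$. Make three insertions:

- $2\kappa/(t+1)$ into $M_i$;
- $\sqrt\kappa/(t+1)$ into $q_i$, with exponent $5/4$;
- $W/(t+1)^2$ into $e$, with exponent $3/2$.

The only new pole is $\pi=-\varepsilon$. At this pole,

$$\sigma_{i\pi}=2\kappa\varepsilon,\qquad\rho_{i\pi}=\sqrt\kappa\,\varepsilon^{9/4},\qquad W_\pi=W\varepsilon^{7/2}>\tfrac12\varepsilon^{7/2}=\rho_{i\pi}^2/\sigma_{i\pi}.$$

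Hence (4.1) holds. By (4.4) and (4.5),

$$\widetilde M_i(\varepsilon t)\to\kappa\,\frac{1-t}{1+t},\qquad\varepsilon^{-5/4}\widetilde q_i(\varepsilon t)\to\sqrt\kappa\,\frac{t^2}{t+1}.$$

Thus $\widetilde M_i(0)>0$, and $\widetilde q_i\widetilde M_i<0$ on $[2\varepsilon,3\varepsilon]$. Moreover, $\varepsilon^{-5/2}(\widetilde q_i^{\,2}/\widetilde M_i)(\varepsilon t)\to t^4/(1-t^2)$ in $C^1[2,3]$.

*Case* (ii). Put $J=\emptyset$. For $j\in B$, insert $2M_j(0)/(t-1)$ into $M_j$. Into $e$, insert with exponent $3/2$ the function

$$\frac{W-\frac12}{(t+1)^2}+\frac1{2(t-1)^2}=\frac W{(t+1)^2}+\frac{2t}{(t^2-1)^2}.$$

The new poles are $\pm\varepsilon$, and all $\rho_{j\pi}$ vanish there. So (4.1) holds, and the pole $\varepsilon$ has rank $|B|+1$. For $j\in B$, the limit in (4.4) is $M_j(0)(t+1)/(t-1)$. It is negative at $0$ and nonzero on $[2,3]$.

*Choice of $W$.* In both cases the construction is affine in $W$, and (4.2) gives

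$$\varepsilon^{-3/2}\,\widetilde e_J(\varepsilon t)=Wu_\varepsilon(t)+v_\varepsilon(t).$$

Here $u_\varepsilon$ and $v_\varepsilon$ do not depend on $W$, and they tend to $u$ and $v$ uniformly on $[2,3]$. On this interval $u>0$, and

$$-\frac{v(t)}{u(t)}=\frac{2t(t^2-2)}{(t-1)^2(2t+3)}.$$

The values of this ratio at $t=2,\ 5/2,\ 3$ are $8/7,\ 85/72,\ 7/6$. The middle value is the largest.

Consequently, for small $\varepsilon$, the maximum $W:=\max_{[2,3]}(-v_\varepsilon/u_\varepsilon)$ exceeds $1$, stays bounded, and is attained at an interior point $t_\varepsilon$. With this $W$, the function $\widetilde e_J$ is nonnegative on $[2\varepsilon,3\varepsilon]$ and vanishes at $\lambda_1=\varepsilon t_\varepsilon$. Hence its derivative vanishes there too.

Finally, apply Lemma 4.2 with $\lambda_0=0$ and $p=d/2$ to every $q_j$ with $j\notin J$. These functions were not affected by the insertions, so the corrections tend to zero. They do not change $\widetilde e_J$. The system remains prepared, and $(\lambda_1,J,[m]\setminus J)$ is a node. □

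The last lemma decides a constraint $i\in U$ with $M_i>0$, without losing any weight.

**Lemma 4.5.** *Let $(\lambda_0,J,U)$ be a listed node, and let $i\in U$ satisfy $M_i(\lambda_0)>0$. By arbitrarily small corrections of the functions $q_j$, we can replace this node by two nodes*

$$(\lambda_0,J,U\setminus\{i\})\qquad\text{and}\qquad(\lambda_1,J\cup\{i\},U\setminus\{i\}),$$

*where $\lambda_1<\lambda_0$ is arbitrarily close to $\lambda_0$. The other listed nodes are preserved.*

*Proof.* By Lemma 4.1, $a=\frac12e_J''(\lambda_0)$ is positive. Put $\eta=\sqrt{aM_i(\lambda_0)}$. Choose $g_0,g_1\in\mathcal R$ that vanish to order $d$ at the other nodes and agree to order $2$ at $\lambda_0$ with $1$ and $\lambda-\lambda_0$, respectively. For $s>0$ and $\beta\in[\frac14,\frac34]$, replace $q_i$ by

$$\widetilde q_i=q_i+\eta\sqrt s\,(g_1+s\beta g_0).$$

This leaves $e_J$ unchanged and makes $\widetilde q_i(\lambda_0)$ positive.

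Since $q_i$ vanishes to order $2$ at $\lambda_0$, we have

$$s^{-3/2}\widetilde q_i(\lambda_0+st)\to\eta(t+\beta)\quad\text{in }C^1[-2,0]$$

as $s\downarrow0$, uniformly in $\beta$. It follows from (4.2) that

$$s^{-2}\,\widetilde e_{J\cup\{i\}}(\lambda_0+st)\to at^2+2a(t+\beta)=a\big((t+1)^2+2\beta-1\big),\tag{4.6}$$

uniformly in $t\in[-2,0]$ and $\beta$.

For small $s$, the minimum over $t$ of the left side is negative at $\beta=\frac14$ and positive at $\beta=\frac34$. Choose $\beta_s$ for which this minimum is zero, and let $t_s$ be a minimizer. By (4.6), $\beta_s\to\frac12$ and $t_s\to-1$. Thus $\widetilde e_{J\cup\{i\}}$ has a double zero at $\lambda_1=\lambda_0+st_s$, and $\widetilde q_i(\lambda_1)<0<M_i(\lambda_1)$.

Now apply Lemma 4.2 with $p=2^{|U|-1}$ to every $q_j$ with $j\in U\setminus\{i\}$. This changes neither $e_J$ nor $\widetilde e_{J\cup\{i\}}$. The remaining conditions at $\lambda_1$ hold by continuity. □

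## 5 Sharpness of the Bounds

We can now prove the main result.

**Theorem 5.1.** *Let $m\ge0$, $r\ge1$ and $k_1,\dots,k_r\ge1$. For some $n$, there is a regular parameter $\omega$ of type $(k_1,\dots,k_r)$, with feasible set*

$$\{x\in\mathbb R^n:\ \|x\|\le1,\ x_1\ge0,\dots,x_m\ge0\},$$

*such that*

$$|S(\omega)|\ge1+2^m\sum_{l=1}^r\big(\min\{k_l,m+1\}+1\big).\tag{5.1}$$

*The map $S$ is lower semicontinuous at $\omega$ with respect to all the data.*

*Proof.* Choose sets $B_l\subset[m]$ with $|B_l|=\min\{k_l,m+1\}-1$.

*Step 1: Creating the nodes.* Start with the positive pole $1$ and the reserve poles $-1,\dots,-L$. Put

$$q_i=0,\qquad W_{-j}=\sigma_{i,-j}=1\quad(1\le j\le L),\qquad W_1=\sum_{j=1}^Lj^{-3}.$$

Let $\sigma_{i,1}=L+1$ for $i\in B_1$ and $\sigma_{i,1}=0$ otherwise. Choose $\alpha>0$ so that $e(0)=0$. This system is prepared, the pole $1$ has rank $|B_1|+1$, and $M_i(0)<0$ exactly for $i\in B_1$.

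Apply Lemma 4.4(i) to each $i\in B_1$. Afterwards all $M_i(0)$ are positive. For $l=2,\dots,r$ in turn, apply Lemma 4.4(ii) with $B=B_l$, and then Lemma 4.4(i) to each $i\in B_l$.

Finally, apply Lemma 4.3 and replace $\lambda$ by $\lambda-\delta$ in all functions. We take $\delta>0$ so small that the negative poles remain negative. The old nodes move to the right by $\delta$, and $(\delta,\emptyset,[m])$ is an additional node.

There are now $r$ positive poles. In decreasing order, they have ranks $|B_1|+1,\dots,|B_r|+1$. There are $r$ nodes of weight $2^m$ and $\sum_l|B_l|$ nodes of weight $2^{m-1}$. The total weight is

$$w=2^{m-1}\sum_{l=1}^r\big(\min\{k_l,m+1\}+1\big)\le K.$$

*Step 2: Splitting the nodes.* Apply Lemma 4.5 as long as possible. Each application replaces one node by two nodes of half its weight. The total weight remains $w$, so there are never more than $K$ nodes and the process terminates. At the end, every node $(\lambda_0,J,U)$ satisfies $M_i(\lambda_0)<0$ for all $i\in U$.

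*Step 3: Opening the double zeros.* For each $i$, choose $g_i\in\mathcal R$ that agrees to order $d$ with $1$ at the nodes having $i\in U$, and with $0$ at the other nodes. For small $s>0$, replace $q_i$ by $q_i+s^3g_i$ and $\alpha$ by $\alpha+s^4$.

Fix a node $(\lambda_0,J,U)$, and let $a=\frac12e_J''(\lambda_0)>0$ be computed before this change. Consider the interval of points $\lambda=\lambda_0+s^2t$ with $|t|\le2/\sqrt a$. For $i\in U$, the new functions satisfy

$$q_i=s^3+O(s^4),\qquad q_i'=O(s^2),\qquad(q_i^2/M_i)'=O(s^5)$$

on this interval. For $i\in J$, the term $(q_i^2/M_i)'$ changes by $o(s^4)$. Hence, for every $J'$ with $J\subset J'\subset J\cup U$,

$$e_{J'}(\lambda_0+s^2t)=s^4\big(at^2-1+o(1)\big).$$

So $e_{J'}$ is negative at the midpoint of the interval and positive at both endpoints.

Condition (4.3) holds for $J'$ throughout the interval. For $i\notin U$ this follows by continuity. For $i\in U$ we have $q_i>0>M_i$, which meets the requirement whether or not $i\in J'$.

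Each of the $2^{|U|}$ sets $J'$ therefore gives two zeros of $e_{J'}$ at which (4.3) holds. Fix $s$ so small that all this is true at every node and the intervals of different nodes are disjoint. We obtain $2w$ distinct pairs $(\lambda,J')$ to which Lemma 4.1(ii) applies.

*Step 4: Passing to a regular problem.* Take the realization of the system. If $k_l>m+1$, add $k_l-m-1$ variables belonging to the $l$-th negative eigenvalue, with zero entries in $A$ and $c$. The problem now has type $(k_1,\dots,k_r)$.

The rows of $A$ are nonzero and mutually orthogonal. Since $b=0$, a feasible point on the sphere is a nonzero vector orthogonal to its active rows. Thus LICQ holds everywhere, and by Lemma 2.1(ii) an arbitrarily small change of $c$ makes the parameter regular.

After this change, the formulas in the proof of Lemma 4.1 hold with slightly different coefficients $W_\pi$ and $\rho_{i\pi}$. Step 3 used only finitely many strict inequalities on compact sets, so we still have $2w$ distinct pairs. They give distinct stationary solutions, because multipliers are unique under LICQ. By (2.2), $|S(\omega)|$ is odd. Hence $|S(\omega)|\ge2w+1$, which is (5.1).

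An orthogonal change of variables and a rescaling bring the feasible set to the stated form. They preserve type and regularity. The last assertion follows from Lemma 2.1(iii). □

Theorems 3.2 and 5.1 together give the exact maxima.

**Corollary 5.2.** *Let $m\ge0$ and $r,k\ge1$. Consider stable parameters with $m$ linear inequalities, in arbitrary dimension.*

(i) *Among those for which $D^{-1}Q$ has $r$ distinct negative eigenvalues, the maximum of $|S(\omega)|$ is exactly $r(m+2)2^m+1$.*

(ii) *Among those for which $Q$ has $k$ negative eigenvalues counted with multiplicity, the maximum is exactly $k2^{m+1}+1$.*

(iii) *If the type $\mathbf k$ consists of $r_1$ entries equal to $1$ and $r_2$ entries at least $\max\{2,m+1\}$, then*

$$N(m,\mathbf k)=\big(2r_1+(m+2)r_2\big)2^m+1.$$

(iv) *For every type, $N(m,\mathbf k)$ is at least the right side of (5.1) and less than twice that number.*

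*Proof.* An entry $k_l=1$ contributes $2^{m+1}$ to both (3.1) and (5.1). An entry $k_l\ge m+1$ contributes $(m+2)2^m$ to both. This proves (iii).

It also shows that the bounds (1.1) are attained, by the types $(m+1,\dots,m+1)$ and $(1,\dots,1)$. Since $Q$ and $D^{-1}Q$ have equally many negative eigenvalues counted with multiplicity, (i) and (ii) follow.

For (iv), use $\min\{k_l,j+1\}\le\min\{k_l,m+1\}$ in (3.1). □

**Example 5.3.** Suppose that $D^{-1}Q$ has a single negative eigenvalue. The maximal numbers of stationary solutions at a stable parameter are as follows.

| $m$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| simple eigenvalue | 3 | 5 | 9 | 17 | 33 |
| multiplicity at least $m+1$ | 3 | 7 | 17 | 41 | 97 |

**Remark 5.4.** The construction uses $O(r(m+1)^24^m)+\sum_lk_l$ variables. It realizes prescribed multiplicities, but it chooses the eigenvalues themselves. We do not claim sharpness for a prescribed dimension or a prescribed matrix $Q$.

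## 6 Conclusions

Under lower semicontinuity of the stationary solution map, and with the dimension unrestricted, the bound $2^m$ of [11] has two sharp replacements. They are $r(m+2)2^m+1$ in terms of distinct negative eigenvalues and $k2^{m+1}+1$ in terms of negative eigenvalues counted with multiplicity (Corollary 5.2). Neither can be lowered by assuming that $A$ has full rank, that all stationary solutions are nondegenerate, or that lower semicontinuity holds with respect to all the data (Theorem 5.1).

Two questions are not settled here. When some multiplicity lies between $2$ and $m$, our bounds differ by a factor less than two; the first such case is $13\le N(2,(2))\le15$. For fixed $n\ge m$, we have shown only that the maximum lies between $(2n-2m+1)2^m$ and $(2n-m)2^m+1$.
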